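\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}

\title{Every Policy Iteration Algorithm is Subexponential for Deterministic Markov Decision Problems with Rewards of Fixed Bit-size, and Quasipolynomial at Fixed Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Iteration (PI) is a family of algorithms for Markov Decision Problems (MDPs), whose members differ in which improving switches they make. On deterministic MDPs (DMDPs) with $n$ states and rewards of fixed bit-size, Howard's greedy variant is known to be subexponential for all discount factors. We ask how much of this guarantee is owed to greediness, and find that it needs none: \textit{every} PI algorithm stops within $n^{O(\sqrt{n})}$ iterations. If the discount factor $\gamma$ is also fixed, every PI algorithm is quasipolynomial. Both bounds are nearly attained by Simple PI with two actions per state. For $b$-bit rewards and all but countably many $\gamma \geq 1/2$, the logarithm of the worst-case number of iterations is $\min\{b/(1-\gamma), \sqrt{nb}\}$, up to a polylogarithmic factor. For fixed $b$ and any fixed rational $\gamma > 1/2$, the worst case is $n^{\Theta(\log n)}$.
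\end{abstract}

\section{Introduction}

A Markov Decision Problem (MDP)~\citep{puterman} describes an agent that moves among a finite set of states $S$ by choosing from a finite set of actions $A$, and is rewarded for each move. We consider \textit{deterministic} MDPs (DMDPs), in which action $a$ at state $s$ always leads to the same state $T(s,a)$ and earns the reward $R(s,a)$. We write $n = |S| \geq 2$ and $k = |A| \geq 2$. A \textit{policy} $\pi: S \to A$ generates from $s^0 = s$ the states $s^{t+1} = T(s^t, \pi(s^t))$. Under \textbf{discounted reward}, with discount factor $\gamma \in (0,1)$, its value at $s$ is
\[
V^{\pi}(s) = \sum_{t=0}^{\infty} \gamma^t R(s^t, \pi(s^t)).
\]
Under \textbf{average reward}, the discounted sum is replaced by the long-run mean. The task is to find a policy that is best at all states simultaneously.

Policy Iteration (PI)~\citep{howard} does so by local search. It repeatedly finds the states at which some other action looks better than the current one, and switches at one or more of them. The freedom to choose these switches gives a large family of algorithms. It includes Howard's PI (HPI), which makes the greedy switch at every state, as well as the Simplex method under any pivoting rule, and many randomised and batched variants. Some members of the family take exponential time on DMDPs~\citep{ashutosh}, and HPI has recently been shown to be among them~\citep{zhongye}.

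\citet{mk} showed that small rewards change this picture. They prove two bounds for DMDPs with $b$-bit rewards. Under average reward, \textit{any} PI algorithm visits $O(n^5 4^b)$ policies. Under discounted reward, \textit{HPI} visits $nk \exp(O(\sqrt{nb}\log\frac{n}{b} + b))$ policies, whatever the discount factor. There is a reason for the difference in scope. The first proof counts the values that a state can have. With discounting this count can be exponential even for $b = 1$, and the authors point out that one average-reward iteration might therefore correspond to exponentially many discounted ones. Their second proof relies instead on a convergence rate that comes from the greedy rule.

Can a badly chosen switching rule actually pass through exponentially many of these values? More generally, \textit{how long can a run of PI be, given only the number of states, the bit-size, and the discount factor?} We answer this question up to logarithmic factors in the exponent, and in a wide range of parameters up to constant factors in the exponent.

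\subsection{Bit-size and horizon}

Following \citet{mk}, we say that the rewards have \textit{bit-size} at most $b$ if a positive scaling and a shift take them into $\{0, 1, \dots, W\}$, where $W = 2^b - 1$. Such a transformation preserves all comparisons between values, so we assume that it has been applied. Any reward function with two values has bit-size $1$.

We call $H = 1/(1-\gamma)$ the \textit{horizon}. If $\gamma$ is rational, $q$ denotes its denominator in lowest terms; otherwise $q = \infty$. Logarithms are to base $2$, and $\beta = b + \log n$.

We call $\gamma$ \textit{$b$-generic} if it is not a root of a non-zero polynomial with coefficients in $\{-W, \dots, W\}$. Only countably many numbers fail this condition. Every fraction with $q \geq 2^b$ satisfies it, since $q$ divides the leading coefficient of any integer polynomial that vanishes at $\gamma$. In particular, every rational discount factor is $1$-generic.

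\subsection{Bounds and proof sketches}

Our first result places no restriction on the switching rule, the discount factor, or the number of actions.

\begin{theorem}
\label{thm:subexp}
On a DMDP with $n$ states and rewards of bit-size at most $b$, under discounted reward, every PI algorithm takes at most
\[
\exp\Big(O\Big(\sqrt{n\beta \log(2 + n/\beta)} + \beta\Big)\Big)
\]
iterations. For fixed $b$, this is $n^{O(\sqrt{n})}$.
\end{theorem}

The proof is short, and uses neither contraction nor root separation. We cut the trajectory from a state into blocks of length $L \approx \sqrt{n}$, and record little more than the states at the cuts and the coordinatewise \textit{sum} of the blocks' reward vectors. Policies with very different values can have the same record. However, two of them that are \textit{comparable} must have the same value at the state. Hence a single run meets only subexponentially many of the possible values.

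Our second result shows that a short horizon also helps every rule.

\begin{theorem}
\label{thm:quasi}
In the setting of Theorem~\ref{thm:subexp}, every PI algorithm takes at most $\exp(O(u \log^2 n))$ iterations, where
\[
u = \min\{H\beta,\; b + H \log q\}.
\]
For fixed $b$ and $\gamma$ this is $n^{O(\log^2 n)}$, and it is $n^{O(\log n)}$ if $\gamma$ is rational.
\end{theorem}

Here we split the run recursively into $O(n^2)$ pieces, on each of which the values change much less than before. Each split is charged to a polynomial with small integer coefficients, whose value at $\gamma$ is comparable to the current change. A counting argument limits the number of scales that such values can occupy, and with it the depth of the recursion.

One might expect bounds of such generality to be loose. In fact a textbook rule nearly attains both. \textit{Simple PI} switches only the improvable state that ranks highest in a fixed order.

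\begin{theorem}
\label{thm:lower}
In each case below, there are a DMDP with $n$ states, two actions, rewards of bit-size at most $b$ and discount factor $\gamma$, an order on its states, and an initial policy, for which Simple PI takes at least the stated number of iterations.
\begin{enumerate}
\item If $n \geq \max\{4, b\}$ and $\gamma \geq 1/2$ is $b$-generic: $2^{\lfloor \mu/24 \rfloor}$ iterations, where $\mu = \min\{bH, \sqrt{nb}\}$.
\item Fix $\epsilon \in (0, 1/2)$. If $\gamma \geq 1/2 + \epsilon$, $b \leq \log q \leq b/\epsilon$, and $bH^2 \leq n^{1-\epsilon}$, with $n$ sufficiently large in terms of $\epsilon$: $\exp(\Omega(bH\log^2 n))$ iterations. The implied constant depends only on $\epsilon$.
\end{enumerate}
\end{theorem}

Let $N(n,b,\gamma)$ be the largest number of iterations in any run of any PI algorithm on an $n$-state DMDP with rewards of bit-size at most $b$ and discount factor $\gamma$. Since $\beta \leq 2b\log n$, the three theorems combine as follows.

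\begin{corollary}
\label{cor:main}
Under the conditions of Theorem~\ref{thm:lower}(1),
\[
\lfloor \mu/24 \rfloor \leq \log N(n,b,\gamma) \leq O(\mu \log^3 n).
\]
Under those of Theorem~\ref{thm:lower}(2), $\log N(n,b,\gamma) = \Theta(bH\log^2 n)$. For every fixed $b$ and fixed rational $\gamma \in (1/2, 1)$, we have $N(n,b,\gamma) = n^{\Theta(\log n)}$.
\end{corollary}

The lower bound in the last statement is the case $b = 1$ of Theorem~\ref{thm:lower}(2). Thus, with rewards in $\{0,1\}$ and $\gamma = 0.9$, PI can be superpolynomial, but only barely. As the horizon grows, the exponent grows about linearly until $H \approx \sqrt{n}$, and then levels off.

Section~\ref{sec:background} gives definitions and Section~\ref{sec:related} discusses earlier work. The three theorems are proved in Sections~\ref{sec:subexp}, \ref{sec:quasi} and~\ref{sec:lower}. Appendix~\ref{app:several} extends the first argument to real rewards and several discount factors.

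\section{Background}
\label{sec:background}

We recall the one property of PI that our upper bounds use, and the form of values in a DMDP.

\subsection{Policy Iteration}

For a policy $\pi$, let $Q^{\pi}(s,a) = R(s,a) + \gamma V^{\pi}(T(s,a))$. Action $a$ is \textit{improving} at $s$ if $Q^{\pi}(s,a) > V^{\pi}(s)$, and $s$ is then \textit{improvable}. An iteration of PI picks a non-empty set of improvable states and gives each an improving action. The choice may be random, and may depend on the whole history.

Write $\pi \preceq \pi'$ if $V^{\pi}(s) \leq V^{\pi'}(s)$ for all $s$, and $\pi \prec \pi'$ if one of these inequalities is also strict. The following fact is standard~\citep{puterman}.

\begin{theorem}[Policy Improvement]
A policy with no improvable state is optimal. If an iteration of PI takes $\pi$ to $\pi'$, then $\pi \prec \pi'$.
\end{theorem}

We call $\pi_0 \prec \pi_1 \prec \dots \prec \pi_N$ a \textit{chain} of length $N$. We shall prove Theorems~\ref{thm:subexp} and~\ref{thm:quasi} for all chains, whether or not they arise from PI.

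As a consequence, both theorems also hold for strategy iteration on two-player turn-based deterministic discounted games, under any switching rule. A strategy of the maximiser, together with a best response to it, is a policy of the underlying DMDP, and these policies form a chain~\citep{hmz}.

\subsection{Paths and cycles in DMDPs}

The trajectory of $\pi$ from $s$ consists of a \textit{path} of $p \geq 0$ steps followed by a \textit{cycle} of $c \geq 1$ steps, repeated for ever. The states $s^0, \dots, s^{p+c-1}$ are distinct and $s^{p+c} = s^p$, so $p + c \leq n$. Let $r^t$ be the reward at step $t$, with $r^t = 0$ for $t < 0$. Since $r^t = r^{t-c}$ for $t \geq p+c$,
\begin{equation}
\label{eqn:rational}
(1-\gamma^c)\, V^{\pi}(s) = \sum_{t=0}^{p+c-1} (r^t - r^{t-c})\, \gamma^t .
\end{equation}
The right side is a polynomial in $\gamma$ of degree less than $n$, with coefficients in $\{-W, \dots, W\}$.

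\section{Related Work}
\label{sec:related}

Bounds for the entire PI family on DMDPs were given by \citet{goenka}. They observe that a path and cycle, once abandoned for a better one, never returns, and they count paths and cycles. Their bound holds for arbitrary rewards and is exponential: for $k = 2$ it is $\text{poly}(n) \cdot ((1+\sqrt{5})/2)^n$. \citet{ashutosh} construct runs of length $\Omega(k^{n/2})$. Section~\ref{sec:subexp} follows the plan of \citet{goenka}, but counts a much shorter summary of the path and cycle. We know of no earlier subexponential bound that covers all PI algorithms on discounted DMDPs with small rewards.

More is known for greedy rules. HPI and Dantzig's rule take $\text{poly}(n,k,H)$ iterations on all MDPs~\citep{ye,hmz,scherrer}, and Dantzig's rule is strongly polynomial on DMDPs~\citep{postye}. \citet{mk} remove the dependence on $H$ for HPI by showing that comparisons between Q-values stop changing beyond a threshold discount factor. \citet{asadi} had used a similar argument for greedy strategy iteration on games with unary weights; \citet{qiaoyao} remark that this bound does not directly extend to single-state switches. The thresholds have since been sharpened~\citep{ggk,aggk}.

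These arguments all end by invoking a bound that is polynomial in $n$, $k$ and $H$. Theorem~\ref{thm:lower}(2) shows that no such bound holds for general rules, even for $b = 1$. Theorem~\ref{thm:subexp} nevertheless gives every rule the exponent $O(\sqrt{n}\log n)$ that \citet{mk} obtain for HPI at fixed $b$. We do not claim to improve the best bound for HPI itself.

As for lower bounds, \citet{mc} show that Simple PI is exponential on \textit{stochastic} MDPs with two reward values. Determinism is therefore essential to Theorem~\ref{thm:subexp}. On DMDPs with constant bit-size, \citet{zhongye} prove that HPI can take $\exp(\Omega((n/\log n)^{1/4}))$ iterations, using rewards in $\{0, \dots, 88\}$ and an exponentially long horizon. Theorem~\ref{thm:lower} concerns a different rule, for which it gives $\exp(\Omega(\sqrt{n}))$ iterations with rewards in $\{0,1\}$ and a horizon of about $\sqrt{n}$.

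Several of our ingredients have precedents. The nested structure in Section~\ref{sec:lower} is of the kind introduced by \citet{kleeminty}. Like \citet{zhongye}, we imitate rewards of very different sizes by writing the coefficients of polynomials along paths. Lemma~\ref{lem:scales} is a variant of a lemma of Goemans on geometrically decreasing signed sums, reported by \citet{radzik}, and we prove it by the classical count of distinct subset sums. The doubling of path lengths in Section~\ref{sec:quasi} resembles the $n^{O(\log n)}$ bound of \citet{gusfield} for parametric shortest paths.

\section{Subexponential Upper Bound for Arbitrary Discount Factor}
\label{sec:subexp}

Section~\ref{sec:fold} derives an identity for the rewards along a walk. Section~\ref{sec:signature} uses it to show that, within a chain, a short signature determines a state's value. Section~\ref{sec:subexp-proof} counts the signatures. Throughout, $L \geq 1$ is an integer to be chosen at the end.

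\subsection{Folding a walk}
\label{sec:fold}

Let $v_0, v_1, \dots, v_{\ell}$, with $\ell \geq 1$, be consecutive states under a policy $\pi$. Assume that $v_0, \dots, v_{\ell-1}$ are distinct, and let $r_0, \dots, r_{\ell-1}$ be the rewards earned. Write $\ell = jL + \rho$ with $j \geq 0$ and $1 \leq \rho \leq L$. We define the \textit{markers} $X$ and the \textit{fold} $F = (F_0, \dots, F_{L-1})$ of this walk by
\[
X = \{v_L, v_{2L}, \dots, v_{jL}\}, \qquad F_i = \sum_{\substack{0 \leq t < \ell \\ t \equiv i \ (\mathrm{mod}\ L)}} r_t .
\]

\begin{lemma}
\label{lem:fold}
With this notation,
\[
\sum_{i=0}^{L-1} \gamma^i F_i = V^{\pi}(v_0) + (1-\gamma^L) \sum_{x \in X} V^{\pi}(x) - \gamma^{\rho}\, V^{\pi}(v_{\ell}).
\]
\end{lemma}

\begin{proof}
Cut the walk at its markers, and discount the rewards in each block from the start of that block. The total over all blocks is the left side. For $0 \leq i < j$, the block that starts at $v_{iL}$ contributes $V^{\pi}(v_{iL}) - \gamma^L V^{\pi}(v_{(i+1)L})$. The last block contributes $V^{\pi}(v_{jL}) - \gamma^{\rho} V^{\pi}(v_{\ell})$. These contributions add up to the right side.
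\end{proof}

\subsection{Signatures}
\label{sec:signature}

The \textit{signature} of $\pi$ at $s$ consists of the following data about the trajectory from $s$.
\begin{enumerate}
\item The lengths $p$ and $c$, and the state $v = s^p$ at which the cycle is entered.
\item The markers and the fold of the cycle $s^p, \dots, s^{p+c}$.
\item The markers and the fold of the path $s^0, \dots, s^p$ (empty and zero if $p = 0$).
\end{enumerate}
The markers are recorded as sets, without their order.

\begin{lemma}
\label{lem:signature}
If $\pi \preceq \pi'$ have the same signature at $s$, then $V^{\pi}(s) = V^{\pi'}(s)$.
\end{lemma}

\begin{proof}
Let $\Delta = V^{\pi'} - V^{\pi} \geq 0$. Apply Lemma~\ref{lem:fold} to the two cycles and subtract. Both cycles start and end at $v$, and they have the same $X$, $F$ and $\rho$. Therefore
\[
0 = (1-\gamma^{\rho})\, \Delta(v) + (1-\gamma^L) \sum_{x \in X} \Delta(x).
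\]
All coefficients are positive, so $\Delta(v) = 0$. If $p = 0$, we are done. Otherwise the two paths have the same markers $X'$, the same fold, and the same last-block length $\rho'$, and the lemma gives
\[
0 = \Delta(s) + (1-\gamma^L) \sum_{x \in X'} \Delta(x) - \gamma^{\rho'} \Delta(v).
\]
The last term vanishes and the others are non-negative. Hence $\Delta(s) = 0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:subexp}}
\label{sec:subexp-proof}

We count the signatures at a given state. There are at most $n^3$ triples $(p,c,v)$. The two folds have $2L$ entries in all, and each entry takes at most $nW + 1 \leq n2^b$ values. The two marker sets are disjoint and together contain at most $n/L$ states, so they can be chosen in at most
\[
\sum_{i \leq n/L} \binom{n}{i} 2^i \leq (2L)^{n/L} \sum_{i=0}^{n} \binom{n}{i} L^{-i} \leq (2eL)^{n/L}
\]
ways.

Any two policies in a chain are comparable. By Lemma~\ref{lem:signature}, a state takes no more values along the chain than there are signatures. Each step of the chain raises the value of at least one of the $n$ states. Its length therefore satisfies
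\begin{equation}
\label{eqn:explicit}
N \leq n^4\, (2eL)^{n/L}\, (n2^b)^{2L} \qquad \text{for every integer } L \geq 1 .
\end{equation}
Put $x = n/\beta$ and $L = \lceil \sqrt{x \log(2+x)} \rceil$. Then $\log(2eL) = O(\log(2+x))$, and
\[
\log N \leq 4\log n + \frac{n}{L}\log(2eL) + 2L\beta = O\Big(\sqrt{n\beta\log(2+x)} + \beta\Big).
\]
This proves Theorem~\ref{thm:subexp}. \qed

\section{Quasipolynomial Upper Bound for Fixed Discount Factor}
\label{sec:quasi}

Section~\ref{sec:scales} gives a standalone bound on the scales occupied by values of integer polynomials. Section~\ref{sec:split} shows how to split a chain, and Section~\ref{sec:quasi-proof} combines the two.

Theorem~\ref{thm:subexp} gives $\log N = O(n+b)$, and $u \geq \max\{H, b\}$. Theorem~\ref{thm:quasi} thus already holds when $H > n$, and we assume $H \leq n$. Put $h = \lceil H \rceil$, so that $2 \leq h \leq n$ and $\gamma^h \leq 1/2$. Put $L_j = 2^j h$, and let $J \geq 0$ be the least index with $L_J \geq n$. Then $L_J < 2n$, so $2^J < n$.

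\subsection{Scales occupied by certain polynomial values}
\label{sec:scales}

Let $Z_D$ be the set of \textit{positive} numbers of the form $\sum_{i=0}^{D-1} a_i \gamma^i$, where the $a_i$ are integers with $|a_i| \leq 2^{b+2}$. Depending on $\gamma$, such a number can be arbitrarily small. What we can bound is the length of a rapidly decreasing sequence of them.

\begin{lemma}
\label{lem:scales}
Let $0 \leq j \leq J$. Suppose that $z_1, \dots, z_m \in Z_{2L_j}$ satisfy $z_{i+1} \leq \frac12 \gamma^{L_j - h} z_i$ for $1 \leq i < m$. Then $m = O(u)$.
\end{lemma}

\begin{proof}
Let $\ell = 2^j$. List the $m\ell$ numbers $\gamma^{th} z_i$, for $1 \leq i \leq m$ and $0 \leq t < \ell$, in lexicographic order of $(i,t)$. Each is at most half of its predecessor. Hence their $2^{m\ell}$ subset sums are distinct.

Every such sum is the value at $\gamma$ of an integer polynomial of degree less than $3h\ell$, with coefficients of magnitude at most $m\ell 2^{b+2}$. Counting these polynomials gives $2^{m\ell} \leq (m\ell 2^{b+4})^{3h\ell}$. Since $\ell < n$, we obtain $m \leq 3h(\log m + \beta + 4)$. So either $m \leq 6h\log m$ or $m \leq 6h(\beta+4)$. As $h \leq n$, both cases give $m = O(H\beta)$.

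If $\gamma$ is rational, we also have
\[
q^{-2h\ell} \leq z_m \leq 2^{-(m-1)\ell} z_1 \leq 2^{-(m-1)\ell}\, 2^{b+2} H,
\]
which gives $m = O(b + H\log q)$.
\end{proof}

\subsection{Splitting a chain}
\label{sec:split}

Fix a chain $\pi_0 \prec \dots \prec \pi_N$, and write $V_t = V^{\pi_t}$. A \textit{segment} $I$ is a non-empty set of consecutive indices. Its \textit{drift} is
\[
\delta(I) = \max_{s \in S} \big( V_{\max I}(s) - V_{\min I}(s) \big).
\]
The drift is positive exactly when $|I| \geq 2$, and it cannot increase on passing to a subsegment.

For a given $L \geq 1$, let $E_t(s)$ be the state reached from $s$ after $L$ steps of $\pi_t$, and let $B_t(s)$ be the discounted reward earned in these steps. Then
\begin{equation}
\label{eqn:block}
V_t(s) = B_t(s) + \gamma^L V_t(E_t(s)).
\end{equation}
We measure how much the rewards of $L$-step walks with the same endpoints differ within $I$:
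\[
\omega_L(I) = \max \big\{ |B_t(s) - B_{t'}(s)| \;:\; s \in S;\ t,t' \in I;\ E_t(s) = E_{t'}(s) \big\}.
\]
This quantity is either $0$ or an element of $Z_L$.

\begin{lemma}
\label{lem:split}
Let $|I| \geq 2$ and $L \geq 1$. Then $\omega_L(I) \leq \delta(I)$. Moreover, $I$ can be partitioned into at most $4n^2$ segments, each of drift at most $\frac12 \max\{\omega_L(I), \gamma^L \delta(I)\}$.
\end{lemma}

\begin{proof}
Suppose $t \leq t'$ lie in $I$ and $E_t(s) = E_{t'}(s) = v$. By \eqref{eqn:block},
\[
B_{t'}(s) - B_t(s) = \big(V_{t'}(s) - V_t(s)\big) - \gamma^L \big(V_{t'}(v) - V_t(v)\big).
\]
This is a difference of two numbers in $[0, \delta(I)]$, which proves the first claim.

Let $\eta = \max\{\omega_L(I), \gamma^L\delta(I)\}$ and fix $s$. For each $v$, equation~\eqref{eqn:block} shows that the values $V_t(s)$ with $t \in I$ and $E_t(s) = v$ lie in an interval of length $2\eta$. So $4n$ intervals of length $\eta/2$ cover all values of $s$ on $I$.

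Scan $I$ in increasing order, and start a new piece whenever $V_t(s)$ exceeds its value at the start of the current piece by more than $\eta/2$. No two starting values lie in the same covering interval, so there are at most $4n$ pieces. The common refinement of these partitions, over all $s$, has at most $4n^2$ segments, each of drift at most $\eta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quasi}}
\label{sec:quasi-proof}

Define the \textit{type} of a segment $I$ with $|I| \geq 2$ as the least $j \in \{0, \dots, J\}$ for which
\[
\omega_{L_j}(I) > \gamma^{L_j} \delta(I),
\]
and as $J+1$ if there is no such $j$. Split $I$ by Lemma~\ref{lem:split}, using $L = L_0$ if its type is $0$, and $L = L_{j-1}$ if its type is $j \geq 1$. Every resulting segment $I'$ satisfies
\begin{equation}
\label{eqn:child}
\delta(I') \leq
\begin{cases}
\frac12\, \omega_{L_0}(I) & \text{if $I$ has type } 0,\\[2pt]
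\frac12\, \gamma^{L_{j-1}} \delta(I) & \text{if $I$ has type } j \geq 1.
\end{cases}
\end{equation}
In particular, $\delta(I') < \delta(I)$, so $I' \neq I$. Splitting recursively from $\{0, \dots, N\}$ produces a tree with $N+1$ leaves, in which each node has at most $4n^2$ children.

To bound the depth, fix a path from the root to a leaf and a type $j$. Let $I_1 \supset I_2 \supset \dots \supset I_m$ be the nodes of type $j$ on this path, and put $\delta_i = \delta(I_i)$.

\medskip\noindent
\textit{Case 1: $j = 0$.} Put $z_i = \omega_{L_0}(I_i) \in Z_{L_0}$. By Lemma~\ref{lem:split} and \eqref{eqn:child}, $z_{i+1} \leq \delta_{i+1} \leq z_i/2$. Since $L_0 = h$, Lemma~\ref{lem:scales} gives $m = O(u)$.

\medskip\noindent
\textit{Case 2: $1 \leq j \leq J$.} Put $z_i = \omega_{L_j}(I_i) \in Z_{L_j}$, so that $\gamma^{L_j}\delta_i < z_i \leq \delta_i$. Four applications of \eqref{eqn:child} give
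\[
z_{i+4} \leq \delta_{i+4} \leq \tfrac{1}{16}\gamma^{2L_j}\delta_i \leq \tfrac{1}{16}\gamma^{L_j} z_i .
\]
Lemma~\ref{lem:scales}, applied to every fourth term, gives $m = O(u)$.

\medskip\noindent
\textit{Case 3: $j = J+1$.} The drift $\delta_i$ is the difference between the values of some state under two policies. Let $c$ and $c'$ be the lengths of the two cycles reached from that state, and put $z_i = (1-\gamma^c)(1-\gamma^{c'})\delta_i$. By \eqref{eqn:rational}, $z_i$ is an integer polynomial in $\gamma$ of degree less than $2n$, with coefficients of magnitude at most $4W$. Hence $z_i \in Z_{2L_J}$. Also $\delta_i/H^2 \leq z_i \leq \delta_i$. With $g = 1 + \lceil 2\log H \rceil$, inequality \eqref{eqn:child} gives
\[
z_{i+g} \leq \delta_{i+g} \leq 2^{-g}\gamma^{L_J}\delta_i \leq \tfrac12 \gamma^{L_J} z_i .
\]
Lemma~\ref{lem:scales}, applied to every $g$-th term, gives $m = O(u\log n)$.

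\medskip
Since $J < \log n$, the depth of the tree is $O(u\log n)$. Therefore
\[
N + 1 \leq (4n^2)^{O(u\log n)} = \exp(O(u\log^2 n)),
\]
as claimed in Theorem~\ref{thm:quasi}. \qed

\section{Lower Bounds for Simple PI}
\label{sec:lower}

Section~\ref{sec:ladder} builds a slow instance from reward sequences whose values lie at well-separated scales. Section~\ref{sec:rungs} finds such sequences by the pigeonhole principle, and Section~\ref{sec:lower-proof} sets the parameters.

\subsection{A ladder of reward sequences}
\label{sec:ladder}

Fix an integer $d \geq 1$ and put $w = 2^d$. A \textit{word} of length $\ell \geq 1$ is a sequence $(r_0, \dots, r_{\ell-1})$ over $\{0, \dots, W\}$. Its value is $\sum_t \gamma^t r_t \in [0, WH]$. A \textit{rung} of length $\ell$ is a set $U$ of $w$ distinct values of words of that length. Let $\gap(U)$ and $\diam(U)$ be the smallest and the largest distance between two distinct elements of $U$.

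A sequence of rungs $U_1, \dots, U_m$, of lengths $\ell_1, \dots, \ell_m$, is a \textit{ladder} if
\begin{equation}
\label{eqn:ladder}
\diam(U_i) \leq \tfrac12\, \gamma^{\ell_i + d} \gap(U_{i-1}) \qquad \text{for } 1 \leq i \leq m,
\end{equation}
with the convention $\gap(U_0) = WH$.

\begin{lemma}
\label{lem:ladder}
Given a ladder with $m \geq 1$ rungs, there is a two-action DMDP with rewards in $\{0, \dots, W\}$ and at most $2 + w\sum_{i=1}^m (\ell_i + 2)$ states on which Simple PI can take at least $w^m$ iterations.
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth, v/.style={draw, circle, minimum size=8mm, inner sep=0pt, font=\footnotesize}]
\node[v] (x) at (0,2.5) {$x_i$};
\node[v] (y) at (0,0.5) {$y_i$};
\node[v] (xx) at (9,2.5) {$x_{i-1}$};
\node[v] (yy) at (9,0.5) {$y_{i-1}$};
\foreach \idx/\row in {1/3, 3/2, 2/1, 4/0} {
  \node[v] (e\idx) at (2,\row) {$e_{\idx}$};
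  \node[v] (g\idx) at (6,\row) {$g_{\idx}$};
  \draw[->, thick, dashed] (e\idx) -- node[above, font=\footnotesize] {$\alpha_{\idx}$} (g\idx);
  \draw[->] (g\idx) -- (xx);
  \draw[->] (g\idx) -- (yy);
}
\draw[->] (x) -- (e1); \draw[->] (x) -- (e3);
\draw[->] (y) -- (e2); \draw[->] (y) -- (e4);
\end{tikzpicture}
\caption{Level $i$ for $w = 4$. A dashed arrow is a corridor of $\ell_i$ steps whose rewards form a word of value $\alpha_j$. Solid arrows are actions with reward $0$. Each time the lead passes between $x_{i-1}$ and $y_{i-1}$, it passes $w$ times between $x_i$ and $y_i$.}
\label{fig:level}
\end{figure}

\begin{proof}
\textit{Construction.} Level $0$ has two \textit{terminals} $x_0$ and $y_0$. They are absorbing, with rewards $W$ and $0$ respectively. For $1 \leq i \leq m$, let $\alpha_1 < \dots < \alpha_w$ be the elements of $U_i$. Level $i$, shown in Figure~\ref{fig:level}, has the following states.
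\begin{itemize}
\item \textit{Gates} $g_1, \dots, g_w$. Each chooses between moving to $x_{i-1}$ and moving to $y_{i-1}$, with reward $0$.
\item For each $j$, a \textit{corridor} of $\ell_i$ states. It begins at the \textit{entry} $e_j$, emits a word of value $\alpha_j$, and ends by moving to $g_j$.
\item \textit{Selectors}, which are the internal nodes of two complete binary trees of depth $d-1$. Each chooses between its two children, with reward $0$. The first tree has the terminal $x_i$ as its root and the odd-numbered entries as its leaves. The second has root $y_i$ and the even-numbered entries. For $d = 1$, this means $x_i = e_1$ and $y_i = e_2$.
\end{itemize}
In corridors and in level $0$ the two actions are identical, so these states are never improvable. Level $i$ has $w + w\ell_i + (w-2)$ states. Values in a level do not depend on the actions in higher levels.

Simple PI ranks higher levels above lower ones. Within a level it ranks the selectors first, followed by $g_1, \dots, g_w$ in that order.

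For $1 \leq i \leq m$, call a policy \textit{$i$-primed} if it has two properties.
\begin{enumerate}
\item[(P1)] No selector of level $i$ and no state of a higher level is improvable.
\item[(P2)] All gates of level $i$ point to the same terminal, and the other terminal of level $i-1$ has a value that is larger by at least $\gamma^{d-1}\gap(U_{i-1})$.
\end{enumerate}
Initially, let all gates of each level $i$ point to $y_{i-1}$, and let each selector point towards the highest-numbered entry below it. In each level $i \geq 1$ the best entry is then $e_w$, so $y_i$ is better than $x_i$. In level $0$, $x_0$ is better than $y_0$ by $WH$. The initial policy is therefore $1$-primed, and it suffices to prove the following claim.

\medskip\noindent
\textit{Claim.} From an $i$-primed policy, Simple PI makes at least $w^{m-i+1}$ switches in levels $i$ and above before these levels cease to contain an improvable state.

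\medskip
We use downward induction on $i$. During the period in question, the levels below $i$ do not change. Each gate of level $i$ thus remains improvable until it is switched, and is not improvable afterwards. By the ranking, these gates switch in the order $g_1, \dots, g_w$, and (P1) holds just before each such switch. This proves the claim for $i = m$. For $i < m$, we show that each of these $w$ switches leads to an $(i+1)$-primed policy before another gate of level $i$ switches. The induction hypothesis then supplies $w^{m-i}$ switches in higher levels for each gate.

There are constants $C$ and $D$ such that the value of $e_j$ is $\alpha_j + C$ before $g_j$ switches, and $\alpha_j + C + D$ afterwards. By (P2) and \eqref{eqn:ladder},
\[
D \geq \gamma^{\ell_i + 1} \cdot \gamma^{d-1}\gap(U_{i-1}) \geq 2\diam(U_i).
\]
Hence, just before $g_j$ switches, the unique best entry is $e_{j-1}$, or $e_w$ if $j = 1$. Just afterwards, $e_j$ exceeds every other entry by at least $\gap(U_i)$.

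Let $v$ be the terminal whose tree contains $e_j$. Since $w$ is even, the previous best entry lies in the other tree. By (P1), just before the switch each selector leads to the best entry below it. So $v$ is then the strictly worse terminal and, again by (P1), no gate of level $i+1$ points to $v$.

After the switch, only ancestors of $e_j$ can become improvable among the selectors of level $i$. An ancestor keeps its old value and its old action until it leads to $e_j$, because until its child towards $e_j$ does so, both of its Q-values are unchanged. As long as $v$ does not lead to $e_j$, both terminals therefore keep their old values, and no higher level has an improvable state. Meanwhile the lowest ancestor that does not lead to $e_j$ is improvable, and it outranks the gates.

So $v$ comes to lead to $e_j$ before another gate switches. At the first such moment, $v$ exceeds the other terminal by at least $\gamma^{d-1}\gap(U_i)$. Since no gate points to $v$, no value above level $i$ has changed. The only improvable states above level $i$ are thus the gates of level $i+1$, and the policy is $(i+1)$-primed.
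\end{proof}

\subsection{Existence of rungs}
\label{sec:rungs}

\begin{lemma}
\label{lem:rungs}
Let $\gamma$ be $b$-generic, let $\ell, m \geq 1$ be integers, and let $\eta > 0$. Put $K = \lceil 2\gamma^{-(\ell+d)} \rceil$. If
\[
2^{b\ell} \geq \lceil WH/\eta \rceil\, (wK)^m,
\]
then there are rungs $U_1, \dots, U_m$ of length $\ell$ such that $\diam(U_1) \leq \eta/K$, and $\diam(U_{i+1}) \leq \gap(U_i)/K$ for $1 \leq i < m$.
\end{lemma}

\begin{proof}
Since $\gamma$ is $b$-generic, the $2^{b\ell}$ words have distinct values. Cover $[0, WH]$ by $\lceil WH/\eta \rceil K$ intervals of length $\eta/K$. One of them contains a set $Y_1$ of at least $w(wK)^{m-1}$ values.

Given a set $Y_i$ of at least $w(wK)^{m-i}$ values, let $U_i$ be a $w$-element subset with the largest possible gap. Cover $Y_i$ by closed intervals of length $\gap(U_i)$, starting each at the least point not yet covered. The starting points are more than $\gap(U_i)$ apart, so by maximality there are fewer than $w$ of them. Cut each interval into $K$ equal parts. If $i < m$, one of the parts contains a set $Y_{i+1}$ of at least $w(wK)^{m-i-1}$ values, and we continue with this set.
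\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower-proof}

It suffices to use at most $n$ states, since isolated absorbing states can be added. In both parts $H \geq 2$, so $1/4 \leq \gamma^H \leq 1/2$.

\medskip\noindent
\textit{Part 1.} Take $d = 1$, $\ell = \lfloor \min\{H, \sqrt{n/b}\} \rfloor \geq 1$, and $m = \lfloor b\ell/12 \rfloor$. Since $b\ell \geq \mu/2$, we have $m \geq \lfloor \mu/24 \rfloor$. If $m = 0$ the statement asks for just one iteration, so assume $m \geq 1$.

We have $\gamma^{\ell+1} \geq 1/8$, so $K \leq 16$ and $(wK)^m \leq 2^{5m} \leq 2^{b\ell}$. Lemma~\ref{lem:rungs}, with $\eta = WH$, gives a ladder of $m$ rungs. By Lemma~\ref{lem:ladder}, Simple PI takes at least $2^m$ iterations on a DMDP whose number of states is at most
\[
2 + 2m(\ell+2) \leq 2 + 6m\ell \leq 2 + b\ell^2/2 \leq 2 + n/2 \leq n .
\]

\medskip\noindent
\textit{Part 2.} Here $q \geq 2^b$, so $\gamma$ is $b$-generic. Put $\theta = \log(1/\gamma)$. Then $1/H \leq \theta \leq 2/H$, and $\theta \leq 1 - \log(1+2\epsilon) \leq 1 - 2\epsilon$. Hence
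\[
m = \lfloor (1-\epsilon) b/\theta \rfloor
\]
is at least $1$, and satisfies $bH/8 \leq m \leq bH$.

Let $h = \lceil H \rceil$ and $C = \lceil 8/\epsilon^2 \rceil$. For an integer $d \geq 1$ to be chosen, put $\lambda_j = C^j h d$ for $0 \leq j \leq d$. For each $j \in \{1, \dots, d\}$ we apply Lemma~\ref{lem:rungs} with $\ell = \lambda_j$ and $\eta = q^{-\lambda_{j-1}}$. To check its hypothesis, note that
\begin{align*}
\log \lceil WH/\eta \rceil &\leq b + \log h + \lambda_{j-1}\log q \leq (2 + 1/\epsilon)\, b\lambda_{j-1} \leq \tfrac{\epsilon}{2}\, b\lambda_j,\\
\log(wK) &\leq d + 2 + \theta(\lambda_j + d) \leq \theta\lambda_j + 4d \leq (1 + \tfrac{\epsilon}{2})\, \theta\lambda_j .
\end{align*}
The last step uses $\theta\lambda_j \geq Cd$. Since $(1-\epsilon)(1+\frac{\epsilon}{2}) \leq 1 - \frac{\epsilon}{2}$, we get $\log\lceil WH/\eta\rceil + m\log(wK) \leq b\lambda_j$, as required.

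This gives $d$ groups of $m$ rungs each. Values of words of length $\lambda_{j-1}$ are integer multiples of $q^{-\lambda_{j-1}}$, so for $j \geq 2$ the last rung of group $j-1$ has gap at least $q^{-\lambda_{j-1}}$. For $j = 1$ we have $\gap(U_0) = WH \geq q^{-\lambda_0}$. The groups, taken in order, therefore form a ladder of $md$ rungs.

By Lemma~\ref{lem:ladder}, Simple PI takes at least $w^{md} = 2^{md^2}$ iterations on a DMDP with at most
\[
2 + 2^d \cdot md \cdot (C^d h d + 2) \leq bH^2 \cdot 2^{C'd}
\]
states, where $C'$ depends only on $\epsilon$. Choose $d = \lfloor (\epsilon/C')\log n \rfloor$, which is positive for large $n$. Since $bH^2 \leq n^{1-\epsilon}$, there are at most $n$ states, and $md^2 = \Omega(bH\log^2 n)$. \qed

\medskip
Some condition on $\gamma$ is needed in part 1. For example, take $b = H = \lfloor n^{1/4} \rfloor$, so that $q = H$. Then $\mu = \Theta(\sqrt{n})$, whereas Theorem~\ref{thm:quasi} gives $\log N(n,b,\gamma) = O(n^{1/4}\log^3 n)$.

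\section{Conclusion}

On a DMDP with small rewards, a state may have exponentially many possible values, but no improving sequence of policies can pass through more than subexponentially many of them. Monotonicity alone thus makes every PI algorithm subexponential, and quasipolynomial when the discount factor is fixed. Simple PI is close to the worst member of the family across the range of horizons. When the discount factor has about as many bits as the rewards and the horizon is moderate, in the sense of Theorem~\ref{thm:lower}(2), it matches the upper bound up to a constant in the exponent.

Some gaps remain. For fixed bit-size and unrestricted discount factor, the worst-case exponent lies between $\Omega(\sqrt{n})$ and $O(\sqrt{n}\log n)$. For fixed irrational $\gamma$, we do not know whether $n^{O(\log^2 n)}$ can be lowered to $n^{O(\log n)}$. Finally, our superpolynomial examples with two reward values need $\gamma > 1/2$. For smaller $\gamma$, values are ordered essentially lexicographically, and we have not determined whether every PI algorithm is then polynomial.

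\appendix

\section{Analysis with Real Rewards and Several Discount Factors}
\label{app:several}

Suppose that each state-action pair has its own discount factor $\gamma(s,a) \in (0,1)$, as happens when actions take different amounts of time. Values then satisfy
\[
V^{\pi}(s) = R(s,\pi(s)) + \gamma(s,\pi(s))\, V^{\pi}(T(s,\pi(s))),
\]
and a run of PI is again a chain. The argument of Section~\ref{sec:subexp} applies as long as few distinct numbers occur, with no assumption on their size or precision.

\begin{proposition}
Fix $d \geq 1$. Consider an $n$-state DMDP with at most $d$ distinct discount factors and at most $\nu \leq n$ distinct real rewards. Every chain in it has length at most
\[
\exp\big(O\big(\nu^{1/(d+1)}\, n^{d/(d+1)} \log n\big)\big).
\]
\end{proposition}

\begin{proof}
Cut a walk into blocks as in Section~\ref{sec:fold}. Within its block, each reward is multiplied by a monomial of total degree less than $L$ in the $d$ discount factors. There are at most $L^d$ such monomials. Redefine the fold as the table that counts how often each pair of a monomial and a reward value occurs. This table determines the sum $\Sigma$ of the discounted rewards of the blocks.

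For each marker $x$, also record the monomial $\Gamma_x$ obtained by multiplying the discount factors of the block that ends at $x$. Record the corresponding monomial $\Gamma$ for the last block. Summing over the blocks, as in Lemma~\ref{lem:fold}, gives
\[
\Sigma = V^{\pi}(v_0) + \sum_{x \in X} (1-\Gamma_x)\, V^{\pi}(x) - \Gamma\, V^{\pi}(v_{\ell}).
\]
All the recorded monomials have values less than $1$, so the proof of Lemma~\ref{lem:signature} applies to the enlarged signature.

Each of the two tables has at most $\nu L^d$ entries, which lie in $\{0, \dots, n\}$. At most $n/L + 2$ monomials are recorded, each from at most $(L+1)^d$ possibilities. In place of \eqref{eqn:explicit}, we obtain
\[
N \leq n^4\, (2eL)^{n/L}\, (L+1)^{d(n/L+2)}\, (n+1)^{2\nu L^d}.
\]
Taking $L = \lceil (n/\nu)^{1/(d+1)} \rceil$ completes the proof.
\end{proof}

\end{document}
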